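\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\lmax}{\ell^{\max}}
\newcommand{\lmin}{\ell^{\min}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Optimizing three workload criteria at once: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Divisible tasks are shared among workers whose loads are positively weighted sums. Deschamps and Meunier proved that, unless the loads can all be made equal, an assignment with the smallest gap between its extreme loads has both the smallest maximal load and the largest minimal load. We obtain the two conclusions together from one convex combination. We also reduce their second theorem, on nonlinear loads without sign constraints, to the intermediate value theorem.
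\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a finite bipartite graph $G=(U,W,E)$ whose edges join \emph{tasks} $u\in U$ to the \emph{workers} $w\in W$ able to perform them. Write $\delta(v)$ for the set of edges at a vertex $v$, and $\bx_{\delta(v)}$ for the restriction of $\bx\in\R^E$ to this set. Each task $u$ has a \emph{demand} $d_u\geq 0$, and each vertex $v$ has a vector of weights $\ba^v\in\R_{>0}^{\delta(v)}$. The set of \emph{assignments} and the \emph{load} of a worker $w$ are
\[
X^{\ba}\coloneqq\{\bx\in\R_{\geq0}^E\colon \ba^u\cdot\bx_{\delta(u)}=d_u\text{ for all }u\in U\}
\qquad\text{and}\qquad
\ell_w(\bx)\coloneqq\ba^w\cdot\bx_{\delta(w)}.
\]
Let $\lmax(\bx)$ and $\lmin(\bx)$ be the largest and the smallest of the loads, and call $\lmax(\bx)-\lmin(\bx)$ the \emph{gap} of $\bx$. In the unweighted case, these three measures of fairness never conflict.

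\begin{proposition}\label{prop:unit}
If all weights equal $1$, then an assignment of minimum gap is both a minimizer of $\lmax$ and a maximizer of $\lmin$ on $X^{\ba}$.
\end{proposition}

As Deschamps and Meunier~\cite{DM} point out, this follows from the theory of lexicographically optimal bases of polymatroids, due to Megiddo~\cite{Meg} and Fujishige~\cite{Fuj}. Its integer analogue follows from work of Frank and Murota~\cite{FM}; for an earlier special case, see Harvey et al.~\cite{HLLT}. General weights destroy the polymatroid structure. The main theorem of~\cite{DM} says that the conclusion nevertheless survives, provided that perfect balance is impossible.

\begin{theorem}[Deschamps and Meunier]\label{thm:linear}
If every assignment has a positive gap, then an assignment of minimum gap is both a minimizer of $\lmax$ and a maximizer of $\lmin$ on $X^{\ba}$.
\end{theorem}

The proof in~\cite{DM}, the only earlier one we know, has two stages. A local improvement lemma is iterated until no task performed by a most loaded worker can be passed to a less loaded one. On these tasks, the resulting assignment is then moved slightly towards a minimizer of $\lmax$. The assertion about $\lmin$ is left to a second, parallel argument.

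Our proof, in Section~\ref{sec:linear}, retains from theirs the ideas of relieving the most loaded workers and of taking a short step along a segment. The difference is that the far end of the segment is written down directly, by splicing two arbitrary assignments. This removes the iteration and the analysis of the assignment at which it stops, and it gives both conclusions through a single inequality.

The second theorem of~\cite{DM} allows nonlinear loads and variables of either sign. For a finite set $A$, let $\F_A$ consist of the maps $\R^A\to\R$ that become an increasing bijection $\R\to\R$ whenever all variables but one are fixed. Given real demands $d_u$ and a map $f_v\in\F_{\delta(v)}$ for each vertex $v$, we now put
\[
X^f\coloneqq\{\bx\in\R^E\colon f_u(\bx_{\delta(u)})=d_u\text{ for all }u\in U\}
\qquad\text{and}\qquad
\ell_w(\bx)\coloneqq f_w(\bx_{\delta(w)}),
\]
and $\lmax$ and $\lmin$ refer to these loads.

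\begin{theorem}[Deschamps and Meunier]\label{thm:nonlinear}
Let $G$ be connected, let $f_v\in\F_{\delta(v)}$ for every vertex $v$, and let $\bx\in X^f$ have a positive gap. Then some $\bx'\in X^f$ gives all workers the same load $\lambda$, with $\lmin(\bx)<\lambda<\lmax(\bx)$.
\end{theorem}

In~\cite{DM}, this is proved by minimizing $\lmax$ on a spanning tree. An analysis of sequences with possibly infinite limits shows that a minimizer exists, and an extremal argument with continuous implicit functions shows that its loads are equal. Our proof, in Section~\ref{sec:nonlinear}, minimizes nothing: it solves one equation in the unknown $\lambda$. The use of a spanning tree, the solution of its equations from the leaves, and the alternation of monotonicity along a path are all taken from~\cite[Section~4]{DM}.

Both proofs are self-contained. Two by-products are recorded in Section~\ref{sec:remarks}.

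\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

We start with the splicing lemma: keeping some workers lightly loaded never prevents us from keeping the others heavily loaded. The theorem and then Proposition~\ref{prop:unit} follow.

\begin{lemma}\label{lem:splice}
For all $S\subseteq W$ and $\by,\by'\in X^{\ba}$, there is $\bz\in X^{\ba}$ with
\[
\ell_w(\bz)\leq\ell_w(\by)\quad\text{for }w\in S
\qquad\text{and}\qquad
\ell_w(\bz)\geq\ell_w(\by')\quad\text{for }w\in W\setminus S.
\]
\end{lemma}

\begin{proof}
We define $\bz$ on $\delta(u)$ separately for each task $u$. If all neighbors of $u$ lie in $S$, copy $\by$. Otherwise, copy $\by'$, replace the values on the edges from $u$ to $S$ by $0$, and raise the value on one edge from $u$ to $W\setminus S$ until the demand $d_u$ is met again. In both cases, every edge $uw$ satisfies $z_{uw}\leq y_{uw}$ if $w\in S$, and $z_{uw}\geq y'_{uw}$ if $w\notin S$. The weights being positive, the inequalities on the loads follow.
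\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\bx$ have minimum gap, and put $M\coloneqq\lmax(\bx)$ and $m\coloneqq\lmin(\bx)$. Since $M>m$, the set $S\coloneqq\{w\in W\colon\ell_w(\bx)=M\}$ and its complement are both non-empty. Take any $\by,\by'\in X^{\ba}$, and let $\bz$ be given by Lemma~\ref{lem:splice}.

Under $\bx$, each worker in $S$ is strictly more loaded than each worker outside $S$. For small $t>0$, the same is true under the assignment $(1-t)\bx+t\bz$. Its maximal load is thus attained in $S$, and is at most $(1-t)M+t\lmax(\by)$. Its minimal load is attained outside $S$, and is at least $(1-t)m+t\lmin(\by')$. The minimality of the gap of $\bx$ gives
\[
M-m\leq(1-t)(M-m)+t\bigl(\lmax(\by)-\lmin(\by')\bigr),
\]
that is,
\[
M-m\leq\lmax(\by)-\lmin(\by').
\]
Choosing $\by'=\bx$, we get $M\leq\lmax(\by)$ for every $\by$. Choosing $\by=\bx$, we get $m\geq\lmin(\by')$ for every $\by'$.
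\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
We argue as in~\cite{DM}. Theorem~\ref{thm:linear} covers the case of a positive minimum gap. With unit weights, all assignments have the same average load $\mu\coloneqq\sum_{u\in U}d_u/|W|$, so $\lmin\leq\mu\leq\lmax$ on $X^{\ba}$. An assignment of gap zero attains both bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{sec:nonlinear}

We shall prescribe the loads of all workers but one, and show that the remaining load is, up to sign, again a map of the class $\F$. Its continuity then comes from the next lemma, a case of a classical fact about separately continuous monotone functions~\cite{Young,KD}.

\begin{lemma}\label{lem:cont}
Every $f\in\F_A$ is continuous.
\end{lemma}

\begin{proof}
We may assume $A\neq\varnothing$. Fix $\bp\in\R^A$ and $\varepsilon>0$. Raise the coordinates of $\bp$ one after another, each by the positive amount that increases $f$ by $\varepsilon/|A|$. We reach a point $\bp^+$ with $f(\bp^+)=f(\bp)+\varepsilon$. Lowering them instead, we reach $\bp^-$ with $f(\bp^-)=f(\bp)-\varepsilon$. The box $\prod_{i\in A}[p_i^-,p_i^+]$ is a neighborhood of $\bp$ on which $|f-f(\bp)|\leq\varepsilon$, by monotonicity.
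\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Root a spanning tree of $G$ at a worker $r$, and put $W'\coloneqq W\setminus\{r\}$. For each $\bb\in\R^{W'}$, exactly one point $\bz(\bb)\in X^f$ agrees with $\bx$ outside the tree and gives load $b_w$ to every $w\in W'$. Indeed, process the vertices $v\neq r$, children before parents. When $v$ is reached, the only unknown in its equation ($f_v=d_v$ for a task, $f_v=b_v$ for a worker) is the value on the edge to its parent, and the equation has a unique solution. Define $h(\bb)\coloneqq\ell_r(\bz(\bb))$.

We claim that $-h\in\F_{W'}$. Let a single coordinate $b_w$ vary. By construction, $\bz(\bb)$ changes only on the edges $e_1,\ldots,e_k$ of the tree path from $w$ to $r$, so $h$ is computed through the chain
\[
b_w\longmapsto z_{e_1}\longmapsto\cdots\longmapsto z_{e_k}\longmapsto h(\bb).
\]
The first and last maps are increasing bijections of $\R$, by the hypothesis on $f_w$ and $f_r$. The map $z_{e_i}\mapsto z_{e_{i+1}}$ is defined by keeping $f_v$ constant at the common end $v$ of the two edges. It is a decreasing bijection of $\R$, since each value of either variable determines exactly one value of the other, and raising one lowers the other. As $w$ and $r$ both lie in $W$, the number $k-1$ of decreasing maps is odd. This proves the claim.

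Put $M\coloneqq\lmax(\bx)$ and $m\coloneqq\lmin(\bx)$, and let $\one\in\R^{W'}$ be the all-one vector. For $\bb=(\ell_w(\bx))_{w\in W'}$, uniqueness gives $\bz(\bb)=\bx$, whence
\[
h(M\one)\leq h(\bb)=\ell_r(\bx)\leq M.
\]
Since $h$ is strictly decreasing in each variable, equality throughout would force all loads of $\bx$ to equal $M$. Hence $h(M\one)<M$, and in the same way $h(m\one)>m$. By Lemma~\ref{lem:cont}, the map $h$ is continuous, so the intermediate value theorem yields $\lambda\in(m,M)$ with $h(\lambda\one)=\lambda$. All loads of $\bx'\coloneqq\bz(\lambda\one)$ equal $\lambda$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

\subsection{The case of gap zero}
An example in~\cite[Section~2.1]{DM} shows that Theorem~\ref{thm:linear} can fail when the minimum gap is zero. One can say exactly when it does. Suppose that the compact set $X^{\ba}$ is non-empty, and let $M^*$ be the minimum of $\lmax$ and $m^*$ the maximum of $\lmin$ on it. A positive minimum gap equals $M^*-m^*$, by the theorem, while the common load $\lambda$ of an assignment of gap zero satisfies $M^*\leq\lambda\leq m^*$. Therefore
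\[
\min_{\bx\in X^{\ba}}\bigl(\lmax(\bx)-\lmin(\bx)\bigr)=\max\{0,\,M^*-m^*\},
\]
and the conclusion of Theorem~\ref{thm:linear} holds whenever $M^*\geq m^*$. It fails whenever $M^*<m^*$, because no assignment has $\lmax<\lmin$.

\subsection{The role of topology}
Deschamps and Meunier suggest in~\cite[Section~5.2]{DM} that a standard topological result might simplify the proof of Theorem~\ref{thm:nonlinear}, and report having tried the Poincar\'e--Miranda theorem. Section~\ref{sec:nonlinear} shows that its one-dimensional case is enough. They also hope for an extension to non-monotone maps $f_v$. Our argument uses monotonicity throughout and does not address that question.

\end{document}
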